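# A Projection Approach to the Stability of LPV Data Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Verhoek, Berberich, Haesaert, Tóth and Abbas on output-feedback *data-driven predictive control* (DPC) of *linear parameter-varying* (LPV) systems. The setting is theirs: a minimal system with a shifted-affine input-output form, noise-free persistently exciting data, scheduling known over the horizon, a positive definite quadratic cost, compact convex constraints, and a terminal equality constraint. The proof needs no observer, Lyapunov equation or storage function. Each optimal plan is the least-norm point of a convex set containing the shifted previous plan, and the shift is nilpotent. Hence, after a feasible start, the optimal cost for horizon $N$ contracts by the factor $N/(N+1)$ every $N$ steps. Exponential stability of the origin follows from the assumed quadratic bound on the optimal cost, which is used at the initial time only.

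## I. Introduction

Constrained control of plants whose dynamics change with the operating point is a common engineering task, and LPV models describe such plants while keeping the signal relations linear [2]. For *linear time-invariant* (LTI) systems, the Fundamental Lemma [3] lets recorded data replace the model in a predictive controller [4], with closed-loop guarantees [5]. LPV predictors of this kind were developed in [6], [7]. Building on them, Verhoek et al. [1, Thm. 1] showed that an *input-output* (IO) scheme with a terminal equality constraint is recursively feasible and exponentially stabilizing. That theorem is our subject. We do not revisit the state-feedback variant in [1], whose proof is the textbook one.

The obstacle in the IO case is that the stage cost does not dominate the state. In [1], as in [5], this is overcome with an *input-output-to-state stability* (IOSS) Lyapunov function [8]. Its construction takes realization theory, a scheduled observer gain, a parameter-dependent Lyapunov equation and estimates of cross terms. A multiple of it is then added to the optimal cost, in the manner of [9]. Recent analyses of data-driven schemes follow the same pattern [10], [11]. For autoregressive models, an explicit storage function is available [12, Rem. 3], but using it here would still require a bound on the state by past samples, uniform in the scheduling. Simply summing the cost decrease, as in [13], gives convergence without a rate.

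We show that the storage function can be dispensed with. Under the hypotheses of [1, Thm. 1], recalled below, our contributions are:

- **C1:** An elementary proof of that theorem, including the part of the LPV Fundamental Lemma on which it depends.
- **C2:** An explicit decay rate that depends only on the horizon.

The closest antecedent in spirit is due to De Nicolao and Strada [14]. They showed that receding-horizon linear-quadratic control with a zero terminal state stabilizes uniformly controllable time-varying systems without detectability. (We compare with their stated result only, not with their proof.) Our ingredients are also classical. The shifted candidate is standard in predictive control [15], and telescoping a Pythagorean inequality is standard for products of projections [16], [17]. We are not aware of an earlier combination of the two that gives the factor $N/(N+1)$.

Section II fixes the setting and Section III treats the predictor. Section IV proves the theorem, providing C1 and C2. Section V gives an example, and Section VI concludes.

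*Notation.* The Euclidean norm is $\|\cdot\|$, and $\|u\|_R^2=u^\top Ru$. The Kronecker product is $\otimes$. We write $w_{[a,b]}$ for the column stacking $w_a,\dots,w_b$. The Hankel matrix $\mathcal H_T(w)$ of a finite sequence has its windows $w_{[j,j+T-1]}$ as columns.

## II. Problem statement

### A. System definition

The plant is
$$
x_{k+1}=A(p_k)x_k+B(p_k)u_k,\qquad y_k=C(p_k)x_k+D(p_k)u_k, \tag{1}
$$
with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$ and $y_k\in\mathbb R^{n_y}$. The matrices are affine in the scheduling variable $p_k$, which lies in a compact convex set $\mathbb P\subset\mathbb R^{n_p}$. The behavior $\mathfrak B$ is the set of solutions $(u,p,x,y)$ of (1) on $\mathbb Z$. We put $w_k=(u_k,y_k)$.

As in [1], the representation is *minimal*, that is, structurally observable and controllable. The proof uses only this consequence of structural observability:

**(O)** If the zero-input response from a state vanishes for every $\mathbb P$-valued scheduling, then that state is zero.

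**Condition 1** (Shifted-affine form). The IO behavior of (1) is described by
$$
y_k+\sum_{i=1}^{n}a_i(p_{k-i})y_{k-i}=\sum_{i=1}^{n}b_i(p_{k-i})u_{k-i}, \tag{2}
$$
where $n\ge1$ and the matrix functions $a_i,b_i$ are affine.

Following [1], the lag $\mathbf L(\mathfrak B)$ is the order $n$ of a minimal representation (2). We fix $\tau\ge\mathbf L(\mathfrak B)$ and pad with zero coefficients, so that $n=\tau$.

In operation, $p$ belongs to an arbitrary admissible set $\mathscr P\subseteq\mathbb P^{\mathbb Z}$. We read Condition 1 as a property of the representation (1), valid for all $\mathbb P$-valued schedulings. The Appendix discusses imposing it only along $\mathscr P$, which makes no difference for rate bounds.

### B. Problem formulation

The controller knows a noise-free record $\mathcal D=\{\breve u_j,\breve p_j,\breve y_j\}_{j=1}^{N_d}$ of a trajectory in $\mathfrak B$. It must stabilize the origin while keeping $u_k\in\mathbb U$ and $y_k\in\mathbb Y$, where $\mathbb U$ and $\mathbb Y$ are compact and convex. Its horizon is $N\ge\tau$.

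**Assumption 1.** The values $p_k,\dots,p_{k+N-1}$ are available at time $k$.

## III. Data-driven LPV representation and predictor

### A. LPV Fundamental Lemma

Define the *lifted* sample $\hat w_k=(w_k,\,p_k\otimes w_k)$, and put
$$
T=N+\tau,\qquad m=n_u+n_p(n_u+n_y).
$$
Let $H$ be the depth-$T$ Hankel matrix of the lifted data. The record is *persistently exciting* (PE) of order $(T,n_x)$ if
$$
\operatorname{rank}H=mT+n_x. \tag{3}
$$
Up to the order of the rows, this is the rank condition of [1].

Part (a) below is the sufficiency half of the LPV Fundamental Lemma [7]. We prove it by treating scheduling products as extra inputs, as in [6], and counting dimensions, as in the LTI theory [18].

**Proposition 1.** *Assume Condition 1, (O) and (3). For every trajectory in $\mathfrak B$ and every $k$:*

*(a) $\hat w_{[k,k+T-1]}\in\operatorname{im}H$;*

*(b) if $w_{[k-\tau,k-1]}=0$, then $x_k=0$.*

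*Proof.* (a) Fix $p^\circ\in\mathbb P$ and let $v_j=(u_j,(p_j-p^\circ)\otimes w_j)\in\mathbb R^m$. Then $\hat w_j$ is a fixed linear function of $(v_j,y_j)$, and (2) becomes
$$
y_j+\sum_{i=1}^{\tau}a_i(p^\circ)y_{j-i}=\sum_{i=1}^{\tau}E_iv_{j-i} \tag{4}
$$
with constant matrices $E_i$.

Consider a second trajectory that has the same past and continues from $x_k$ with input $0$ and scheduling $p^\circ$. For $j\ge0$, it has $v'_{k+j}=0$ and $y'_{k+j}=C(p^\circ)A(p^\circ)^jx_k$. By subtraction, $y-y'$ is the response of the LTI recursion (4), at rest before $k$, to the input $v_k,v_{k+1},\dots$.

Thus $\hat w_{[k,k+T-1]}$ is the image of $(x_k,v_{[k,k+T-1]})\in\mathbb R^{n_x+mT}$ under a linear map that depends neither on $k$ nor on the trajectory. The range of this map contains the columns of $H$, so by (3) it equals $\operatorname{im}H$.

(b) Continue from $x_k$ with zero input and any scheduling. By (2), the output stays zero. Now apply (O). ∎

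### B. Predictor formulation

A *plan* is a sequence $z=(z_0,\dots,z_{N-1})$ of input-output pairs. At time $k$, we prepend the measurements $z_{-i}:=w_{k-i}$, $1\le i\le\tau$. The predictor of [1], after row operations, requires that
$$
\big(z_i,\;p_{k+i}\otimes z_i\big)_{i=-\tau}^{N-1}=Hg\quad\text{for some } g. \tag{5}
$$
Since the scheduling is given, (5) confines $z$ to an affine set.

Equation (2) is linear in the lifted samples, with constant coefficients. It holds within each column of $H$, hence within $Hg$. Since (2) determines each output from the preceding $\tau$ samples, *the outputs of a plan satisfying (5) are the plant's true response to the inputs of that plan.*

## IV. LPV-DPC with input-output measurements

### A. LPV-IO-DPC scheme

For weights $Q,R\succ0$, the cost of a plan with entries $z_i=(\bar u_i,\bar y_i)$ is
$$
|z|^2=\sum_{i=0}^{N-1}\big(\|\bar u_i\|_R^2+\|\bar y_i\|_Q^2\big).
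$$
The norm $|\cdot|$ comes from an inner product. At time $k$, the scheme of [1] solves
$$
J^*(k)=\min_{z\in\mathcal F_k}|z|^2, \tag{6}
$$
where
$$
\mathcal F_k=\big\{z\in(\mathbb U\times\mathbb Y)^N:\ \text{(5) holds and } z_{N-\tau}=\dots=z_{N-1}=0\big\}.
$$
This set is compact and convex. When it is nonempty, (6) has a unique optimal plan $z^k$, whose first input is applied to the plant.

The last hypothesis of [1] is the following.

**Condition 2.** There is a constant $c_u>0$ such that $J^*(k)\le c_u\|x_k\|^2$ whenever (6) is feasible.

### B. Stability and recursive feasibility

Define the shift of a plan by
$$
Sz=(z_1,\dots,z_{N-1},0).
$$
It is linear and satisfies $|Sz|\le|z|$ and $S^N=0$. The decay comes from the next lemma, in which the plant plays no role.

**Lemma 1.** *Suppose that, for every $k\ge k_0$, the plan $z^{k+1}$ has least norm in a convex set containing $Sz^k$. Then $|z^k|$ is nonincreasing, and*
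$$
|z^{k+N}|^2\le\frac{N}{N+1}\,|z^k|^2\qquad(k\ge k_0).
$$

*Proof.* Let $e_k=z^{k+1}-Sz^k$. By convexity, $|z^{k+1}-te_k|^2$ is minimal over $t\in[0,1]$ at $t=0$, so $\langle z^{k+1},e_k\rangle\le0$. Therefore
$$
|z^k|^2\ge|Sz^k|^2=|z^{k+1}-e_k|^2\ge|z^{k+1}|^2+|e_k|^2. \tag{7}
$$
Since $S^N=0$, we have $z^{k+N}=\sum_{j=0}^{N-1}S^{N-1-j}e_{k+j}$. The Cauchy–Schwarz inequality and (7) give
$$
|z^{k+N}|^2\le N\sum_{j=0}^{N-1}|e_{k+j}|^2\le N\big(|z^k|^2-|z^{k+N}|^2\big).
$$
Rearranging proves the claim. ∎

In words, after $N$ steps the plan consists entirely of revisions, and each revision lowers the cost by at least its own squared norm.

We can now prove [1, Thm. 1], with an explicit rate.

**Theorem 1.** *Let (1) be minimal and satisfy Condition 1. Let $N\ge\tau\ge\mathbf L(\mathfrak B)$, let Assumption 1 hold, and let $\mathcal D$ be PE of order $(N+\tau,n_x)$. Take any $p\in\mathscr P$ and suppose that (6) is feasible at $k_0$. Then, for all $k\ge k_0$:*

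*(i) problem (6) is feasible;*

*(ii) $u_k\in\mathbb U$ and $y_k\in\mathbb Y$;*

*(iii) $J^*(k+N)\le\frac{N}{N+1}J^*(k)$. If Condition 2 holds, the origin is exponentially stable:*
$$
\|x_k\|+\|w_k\|\le c\,\lambda^{k-k_0}\|x_{k_0}\|,\qquad \lambda=\Big(\frac{N}{N+1}\Big)^{1/(2N)}, \tag{8}
$$
*where $c$ does not depend on $p$, $k_0$ or the initial trajectory.*

*Proof.* Suppose that (6) is feasible at $k$. Let $(\bar u,p,\bar x,\bar y)\in\mathfrak B$ share the past of the closed loop and continue from $x_k$ with the inputs of $z^k$, followed by zeros. By Section III-B, $\bar w_{[k,k+N-1]}=z^k$. In particular, $w_k=z^k_0\in\mathbb U\times\mathbb Y$. The last $\tau$ entries of $z^k$ vanish, so Proposition 1(b) gives
$$
\bar x_{k+N}=0,\qquad\text{and hence}\qquad \bar w_{k+N}=0. \tag{9}
$$
Thus $Sz^k=\bar w_{[k+1,k+N]}$. By Proposition 1(a) on the window $[k+1-\tau,k+N]$, this plan satisfies (5) at time $k+1$. It inherits the other constraints from $z^k$, so $Sz^k\in\mathcal F_{k+1}$. Induction proves (i) and (ii).

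Lemma 1 now gives the cost inequality in (iii). As $\lambda^{-N}\le\sqrt2$, it also gives
$$
|z^k|\le\sqrt2\,\lambda^{k-k_0}|z^{k_0}|. \tag{10}
$$
This bounds $w_k=z^k_0$.

It remains to bound the state. Since $A$ and $B$ are bounded on $\mathbb P$, there is a constant $\beta$ such that every solution of the state equation satisfies
$$
\|x_{k+i}\|\le\beta\Big(\|x_k\|+\max_{0\le j<N}\|u_{k+j}\|_R\Big),\qquad 0\le i\le N. \tag{11}
$$
From time $k$ on, the planned inputs and the applied inputs all have $R$-norm at most $|z^k|$, the latter because $|z^k|$ is nonincreasing. Apply (11) first to the closed loop at $k_0$, and then to the difference $x-\bar x$ at $k$. Using $\bar x_k=x_k$ and (9), we obtain
$$
\|x_{k_0+i}\|\le\beta\big(\|x_{k_0}\|+|z^{k_0}|\big)\quad(0\le i\le N),\qquad \|x_{k+N}\|\le2\beta|z^k|\quad(k\ge k_0).
$$
With (10), these give $\|x_k\|\le4\beta\lambda^{k-k_0}\big(\|x_{k_0}\|+|z^{k_0}|\big)$ for all $k\ge k_0$. Finally, Condition 2 at $k_0$ reads $|z^{k_0}|\le\sqrt{c_u}\,\|x_{k_0}\|$, and (8) follows. ∎

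*Remark 1.* Observability enters only through the qualitative statement of Proposition 1(b), so no observability constant has to be controlled over the scheduling. Its place is taken by convexity of the constraints, which is a standing assumption of [1]. The rate $\lambda$ is a worst case over all plants and weights. For a particular plant and a long horizon, an IOSS analysis may give a better one.

## V. Example: Integrator with scheduled gain

Condition 2 is not needed for the decay of the cost, but it cannot be omitted from (8). Take
$$
x_{k+1}=x_k+p_ku_k,\qquad y_k=x_k,
$$
with $\mathbb P=[0,1]$, $\mathscr P=\mathbb P^{\mathbb Z}$, $\mathbb U=\mathbb Y=[-1,1]$, $\tau=1$ and $N=2$. This system is minimal and satisfies Condition 1.

PE data exist. Indeed, the $3T+1$ quantities $y_1$, $u_i$, $p_iu_i$, $p_iy_i$ ($1\le i\le T$) are linearly independent polynomials in $(y_1,u,p)$, and finitely many windows can be joined into one trajectory by steps with $p=1$.

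For $x_{k_0}=p_{k_0}=\varepsilon\in(0,1]$, the only feasible plan starts with $u_{k_0}=-1$. Hence no constant $c$ satisfies (8) for all $\varepsilon$.

## VI. Conclusions

The guarantees of the LPV-IO-DPC scheme of [1] follow from exactness of the predictor and one projection inequality. With convex constraints, a positive definite quadratic cost and a zero terminal constraint, the optimal cost of an initially feasible loop decays at a rate fixed by the horizon. The quadratic bound on the cost serves only to compare the first plan with the initial state. Noisy data and inexact scheduling predictions are outside this analysis, as they are outside [1, Thm. 1].

## Appendix

### A. Condition 1 along a restricted scheduling set

In [1], the behavior is defined with $p\in\mathscr P$, rate bounds being the example given. Suppose, then, that (2) is known only for solutions of (1) with $p\in\mathscr P$.

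Assume that the restriction of $\mathscr P$ to every finite interval $I$ has nonempty interior relative to $\mathbb P^I$. This holds for positive rate bounds. We show that (2) then holds for all schedulings, so that Theorem 1 applies as stated.

By (1), the residual of (2) at time $0$ has the form
$$
M(p_{[-\tau,0]})\,(x_{-\tau},u_{[-\tau,0]}),
$$
where $M$ is a polynomial matrix. Structural controllability (structural state-reachability in [2]) provides an $r$ for which some $n_x\times n_x$ minor of the $r$-step reachability matrix is not identically zero on $\mathbb P^r$.

A polynomial that vanishes on a nonempty relatively open subset of a convex set vanishes on the whole set, as one sees by restricting it to segments. Hence this minor, evaluated at $p_{[-\tau-r,-\tau-1]}$, is nonzero on a nonempty relatively open set of admissible windows $p_{[-\tau-r,0]}$. For these windows, every $x_{-\tau}$ can be reached from rest, so $M=0$ there. By the same fact about polynomials, $M=0$ on $\mathbb P^{\tau+1}$. The residual at any other time has the same matrix $M$, which proves the claim.

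For a set $\mathscr P$ without this interior property, we do not claim that Proposition 1 follows from (2) along $\mathscr P$ alone. However, Section IV uses only (2) and the two conclusions of Proposition 1, and only along the actual scheduling. The proof in [1] takes both conclusions as given: the first is quoted from [7], and the second is its premise that $\tau$ past samples determine the state. Wherever those premises hold, our proof applies unchanged.
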